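\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\Hy}{\mathbb H}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\geo}{\mathrm{geo}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\emg}{\mathrm{em}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\bf Spurious-Free Associative Memory on Hyperbolic Manifolds:\\
Curvature, Coverage, and the Erasure of Emergent Modes}
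\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Curvature can delete the states that an associative memory creates. In the
volume-corrected Epanechnikov memory of Balasubramanian and Shi, positive
curvature is known to erase stored patterns. We show that negative curvature
erases the \emph{emergent} memories, and can remove all of them while the
kernel supports fill the space. Without the correction, isolated patterns
generate an emergent memory as soon as two supports overlap. With it, on a
hyperbolic $m$-manifold, we determine exactly how far from the data a memory
with a given number of active patterns can lie. At large kernel radius $h$,
a distant memory needs $m+1$ patterns and lies within
$h\sqrt{(m-1)/(m+1)}+O(1)$ of one of them. We then prove that every closed
hyperbolic manifold of injectivity radius above $2h$ carries a bank that is
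stored exactly, has no other supported local minimum, and covers all but an
exponentially small fraction of the volume. Full coverage is possible with
exponentially small storage error, and with no error on $\Hy^m$. For random
banks we find the exponential rate of the expected number of novel memories.
At the typical-pattern capacity there are
$\exp\{-(m-1)(m-\sqrt{m^2-1})h+o(h)\}$ per pattern, against at least order
$e^{(m-1)h}$ without the correction.
\end{abstract}

\section{Introduction}

An associative memory stores patterns as minima of an energy and answers a
query by descending that energy \citep{hopfield,krotov,ramsauer}. It should
respond to as many queries as possible, and its responses should be stored
patterns. For a compactly supported kernel these two goals pull against each
other. A query outside every support receives no response, while overlapping
supports create additional minima. These emergent memories are useful for
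generation \citep{hoover}, but in retrieval they are spurious states.

\citet{bs} recently placed Epanechnikov memory on Riemannian manifolds,
motivated in part by hyperbolic representations of hierarchies
\citep{nickel}. They compare a geodesic energy with one that carries the
volume correction of manifold density estimation \citep{pelletier}. At an
isolated pattern the two differ sharply: under the correction, positive Ricci
curvature can destroy the minimum and negative Ricci curvature sharpens it.
Their theory of emergent memories, however, assumes that every kernel is
concave on its support. In that regime the two energies have the same
designed and random counts.

We ask whether curvature can act on the other kind of minimum. \emph{Can it
erase the emergent memories and keep the stored ones, even when the supports
cover the manifold?} Such an effect must occur beyond the concave regime,
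where an active subset no longer determines a unique candidate memory.

We find that it does occur in hyperbolic geometry. The volume correction
decays at the same exponential rate as the Green function, and the corrected
kernel becomes subharmonic in the outer part of its support. A memory far
from the data then requires $m+1$ patterns in a ball of radius about
$\tau_mh$, where $m$ is the dimension, $h$ is the kernel radius, and
\[
 \tau_m=\sqrt{\frac{m-1}{m+1}}.
\]
Such clusters are rare at the density needed for coverage because
$(m+1)\tau_m=\sqrt{m^2-1}$ is less than $m$. The margin is small, but it is
positive in every dimension.

We make three contributions.
\begin{itemize}[leftmargin=*,noitemsep]
\item \textbf{Curvature thresholds for emergence.}
Any overlap between isolated patterns forces a geodesic emergent memory. For
the corrected energy on hyperbolic manifolds, we compute the largest novelty
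attainable with $j$ active patterns, in every dimension and at every
bandwidth. The last of the resulting thresholds extends to variable curvature
(Section~\ref{sec:model}, Theorems~\ref{thm:overlap} and~\ref{thm:novelty}).

\item \textbf{Coverage without spurious states.}
On every closed hyperbolic manifold of large injectivity radius, we construct
banks with no emergent memory. They have either exact storage and nearly full
coverage, or full coverage and nearly exact storage. Both properties are exact
on $\Hy^m$ and on suitable closed surfaces
(Section~\ref{sec:design}, Theorem~\ref{thm:design}).

\item \textbf{A sharp exponent for random banks.}
We determine the expected number of novel corrected memories up to a factor
$e^{o(h)}$. It stays below the number of patterns until a typical query
activates exponentially many kernels
(Section~\ref{sec:random}, Theorem~\ref{thm:random}).
\end{itemize}

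Appendix~\ref{app:related} compares these results with earlier work,
including electrostatic memories, which first used harmonicity to exclude
spurious states. The remaining appendices contain the proofs.

\section{Curvature-controlled emergence}\label{sec:model}

\paragraph{Model.}
Let $(\M,g)$ be a closed connected Riemannian manifold of dimension $m\ge2$,
and let $0<h<\inj(\M)$. A \emph{bank} is a set of distinct patterns
$\xi_1,\ldots,\xi_N$. Put $r_i(x)=d(x,\xi_i)$ and $\beta=2/h^2$, and let
$\theta_p$ be the volume density of $\exp_p$. For $\epsilon\ge0$, the scores
of \citet{bs} are
\begin{equation}
 S_\geo=\epsilon+\sum_i\Bigl(1-\frac{r_i^2}{h^2}\Bigr)_+,\qquad
 S_\vc=\epsilon+\sum_i\theta_{\xi_i}^{-1}\Bigl(1-\frac{r_i^2}{h^2}\Bigr)_+,
\end{equation}
and the energies are $E_T=-\beta^{-1}\log S_T$ for $T\in\{\geo,\vc\}$. We
call the open ball $B_h(\xi_i)$ the support of pattern $i$.

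\paragraph{Which states are spurious?}
The active set at $x$ is $A(x)=\{i:r_i(x)<h\}$, and $x$ is \emph{supported}
if this set is nonempty. A \emph{memory} is a smooth critical point of $E_T$
with positive-definite Hessian. Its \emph{order} is $|A(x)|$ and its
\emph{novelty} is $\min_ir_i(x)$. Write $N_\emg^T(\eta)$ for the number of
memories of novelty at least $\eta$. A bank is \emph{isolated} if all its
pairwise distances exceed $h$. It is \emph{spurious-free} for $E_T$ if every
pattern is a memory and $E_T$ has no other supported local minimum,
degenerate or not.

\subsection{Overlap in the geodesic model}

\begin{theorem}[Overlap forces emergence]\label{thm:overlap}
Suppose $\Hess r_i^2\succ0$ on each support, as is always the case in
nonpositive curvature. An isolated bank is spurious-free for $E_\geo$ if and
only if its supports are pairwise disjoint.
\end{theorem}

Such a bank is a ball packing, so it never covers $\M$. On a hyperbolic
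manifold it covers at most a fraction $2^{-(0.599+o(1))m}$ of the volume as
$m\to\infty$, uniformly in $h$ \citep[Corollary~4.2]{cohnzhao}. On flat
manifolds the two energies agree, and Theorem~\ref{thm:overlap} applies to
both. The isolation hypothesis sets aside balanced configurations, such as
lattices, in which the pulls of active neighbors cancel exactly.

\subsection{Order and novelty in the corrected model}

Throughout, \emph{hyperbolic} means constant sectional curvature $-1$. The
corrected kernel is then a function of distance. For $0<r\le h$, define
\begin{equation}
 k(r)=\Bigl(1-\frac{r^2}{h^2}\Bigr)\Bigl(\frac r{\sinh r}\Bigr)^{m-1},
 \qquad \psi(r)=1-\frac{k''(r)}{k'(r)}\tanh r,
 \label{eq:profile}
\end{equation}
and put $R_j=\sup\{r\in(0,h):\psi(r)<j-1\}$ for $2\le j\le m+1$.

\begin{theorem}[Negative curvature limits novelty]\label{thm:novelty}
\textbf{Hyperbolic manifolds.}
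Over all banks, the supremum of the novelty of corrected memories of order at
most $j$ is $R_j$. With no restriction on the order, it is $R_{m+1}$. We have
$R_j<h$ if
\begin{equation}
 (2m-1)\Bigl(1-\frac{\tanh h}h\Bigr)>j-1,
 \label{eq:threshold}
\end{equation}
and $R_j=h$ if the opposite strict inequality holds. For every $h$,
\begin{equation}
 R_j\le\frac m{m+1-j}\quad(j\le m),\qquad
 \tau_mh\le R_{m+1}\le\tau_mh+C_m,
 \label{eq:radii}
\end{equation}
where $C_m$ depends only on $m$.

\textbf{Variable curvature.}
Suppose $\M$ has sectional curvature at most $-1$ and
$h\coth h>(2m-1)/(m-1)$, which is \eqref{eq:threshold} for $j=m+1$. Then there
is $R<h$ such that no bank has a corrected memory of novelty greater than $R$.
\end{theorem}

\paragraph{A counterpart of the Ricci threshold.}
On the unit sphere, corrected storage fails once $h^2\ge6/(m-1)$
\citep[Theorem~2]{bs}. Negative curvature acts on emergence at the same scale.
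For fixed $j$ and large $m$, the threshold~\eqref{eq:threshold} is
$h^2\sim3(j-1)/(2m)$. As $h$ grows, pairs are the first to lose their memories
of novelty near $h$, then triples, and so on. By $h=3$ every order has lost
them, in every dimension.

\paragraph{Why $\tau_m$ appears.}
For large $r$, the flux of the kernel gradient through the sphere of radius
$r$ is approximately proportional to $r^{m-1}(1-r^2/h^2)$. This expression
peaks at $r=\tau_mh$. Beyond the peak the kernel is strictly subharmonic, and
a sum of such kernels has no local maximum.

\section{Spurious-free banks: storage, coverage, and retrieval}\label{sec:design}

Theorem~\ref{thm:novelty} does not make every isolated bank spurious-free.
Since $\tau_m>1/2$, for large $h$ a regular simplex of circumradius $\tau_mh$
is isolated and still has a memory at its center. The bank must cover the
manifold while avoiding all such clusters. Put
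\[
 \gamma_m=\sqrt{1-m^{-2}}=\frac{m+1}m\,\tau_m<1.
\]

\begin{theorem}[Coverage without emergent memories]\label{thm:design}
Fix $m\ge2$ and $\gamma_m<\gamma<1$. There are $c,h_0>0$ such that the first
two statements below hold for every $h\ge h_0$ and every closed hyperbolic
$m$-manifold with $\inj(\M)>2h$.

\textbf{Exact storage.}
There is an isolated bank, spurious-free for $E_\vc$, whose supports cover all
but a fraction $e^{-ch}$ of the volume of $\M$.

\textbf{Full coverage.}
There is a bank such that every point of $\M$ is within $\gamma h$ of a
pattern and $E_\vc$ has exactly $N$ local minima. They are all memories, and
one lies within $e^{-h/4}$ of each pattern.

\textbf{Both at once.}
For every $h\ge h_0$, the space $\Hy^m$ has a locally finite isolated bank
that is spurious-free for $E_\vc$ and whose supports cover $\Hy^m$. For
arbitrarily large $h$, some closed hyperbolic surface has a finite bank with
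the same properties.
\end{theorem}

Closed hyperbolic manifolds exist in every dimension \citep{borel}. By
residual finiteness, each has finite covers of arbitrarily large injectivity
radius. For large $h$, the bank in the first statement has overlapping
supports when $m$ is large, by the packing bound above. Removing the volume
correction from that same bank therefore creates spurious memories.

\paragraph{Why the clusters can be avoided.}
A ball of radius $r$ has volume of order $e^{(m-1)r}$. Covering at radius
$\gamma h$ thus takes a pattern density of about $e^{-(m-1)\gamma h}$. At that
density, a random pattern belongs to about
\[
 \exp\bigl\{(m-1)h\,[(m+1)\tau_m-m\gamma]\bigr\}
\]
clusters of $m+1$ patterns with radius $\tau_mh$. This tends to zero exactly
when $\gamma>\gamma_m$. Appendix~\ref{app:design} shows that avoiding these
clusters and two thin families of pairs excludes every spurious minimum. It
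then avoids them by deletion or by the local lemma.

\begin{corollary}[Retrieval from every supported query]\label{cor:retrieval}
Take one of the finite banks in Theorem~\ref{thm:design} and any step radius
$s>0$. From a supported query, move repeatedly to a minimizer of $E_\vc$ on
the closed radius-$s$ ball about the current state, stopping when that state
is itself a minimizer. The procedure stops after finitely many steps at a
pattern, or within $e^{-h/4}$ of one for the full-coverage bank.
\end{corollary}

\section{Random banks: counts and the critical load}\label{sec:random}

Let the patterns $X_1,\ldots,X_N$ be independent and uniform on a closed
hyperbolic $m$-manifold of volume $V$ with $\inj(\M)>2h$. Write $\rho=N/V$ and
$q_h=\vol(B_h)/V$. The \emph{load} $Nq_h$ is the expected number of patterns
active at a query. Constant load is the typical-pattern capacity scale of
\citet{bs}. In the limits below, $m$ is fixed while $\M$ and $N$ vary with $h$.

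\begin{theorem}[The exponential rate of random emergence]\label{thm:random}
\textbf{Corrected energy.}
Let $h\to\infty$ with $N\ge m+1$ and $\rho=e^{-(m-1)\gamma h+o(h)}$, where
$\gamma>0$. Fix $0<\tau<\min\{\gamma,\tau_m\}$. For any novelty threshold
$\eta\in[2m,\tau h]$,
\begin{equation}
 \E N_\emg^\vc(\eta)=V\exp\bigl\{-(m^2-1)(\gamma-\tau_m)_+\,h+o(h)\bigr\}.
 \label{eq:count}
\end{equation}
In particular, $\E N_\emg^\vc(\eta)/N$ tends to zero if $\gamma>\gamma_m$ and
to infinity if $\gamma<\gamma_m$.

\textbf{The two energies at constant load.}
If $Nq_h\to L\in(0,\infty)$, so that $\gamma=1$, then for some $c=c(m,L)>0$
and all large $h$,
\begin{equation}
 \frac{\E N_\emg^\vc(\eta)}N=e^{-(m-1)(m-\sqrt{m^2-1})h+o(h)},\qquad
 \frac{\E N_\emg^\geo(\eta)}N\ge c\,e^{(m-1)h}.
 \label{eq:contrast}
\end{equation}
\end{theorem}

\paragraph{Three regimes.}
For $\gamma>\gamma_m$, novel memories are exponentially rarer than patterns.
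This includes the window $\gamma_m<\gamma<1$, where the load is exponentially
large. For $\tau_m<\gamma<\gamma_m$, they outnumber the patterns in
expectation but remain exponentially sparse in space. For $\gamma\le\tau_m$,
their expected number per unit volume is $e^{o(h)}$. On a surface at constant
load, the correction reduces the count per pattern from at least order $e^h$
to $e^{-(2-\sqrt3)h+o(h)}$.

\section{Summary and limitations}

Under volume correction, the sign of curvature selects which minima are lost.
Positive curvature erases stored patterns, and negative curvature erases
emergent ones. In hyperbolic geometry the second effect has explicit
thresholds, permits covering banks with no spurious states, and makes novel
memories rarer than patterns in random banks above the exponent $\gamma_m$.

Our constructions and counts require constant curvature and large $h$ at fixed
dimension, and we do not optimize $h_0$. The patterns in
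Theorem~\ref{thm:design} are chosen by the construction. On closed manifolds
of dimension at least three, we obtain exact storage and full coverage
separately; whether both can hold together remains open.
Corollary~\ref{cor:retrieval} gives no step bound and need not return the
nearest pattern. Theorem~\ref{thm:random} concerns expectations and omits
memories within distance $2m$ of a pattern. We report no experiments. The loss
of spurious minima may contribute to the WordNet retrieval gain observed by
\citet{bs}, but we have not tested this.

\section*{AI use statement}
This manuscript, including its proofs, was written by a generative AI system.
It has not been independently verified.

\begin{thebibliography}{99}
\bibitem[Alon and Spencer(2016)]{alon}
N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}, 4th edition.
Wiley, 2016.
\bibitem[Aza\"is and Wschebor(2009)]{azais}
J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random
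Processes and Fields}. Wiley, 2009.
\bibitem[Bachmann et~al.(1987)]{bachmann}
C.~M. Bachmann, L.~N. Cooper, A.~Dembo, and O.~Zeitouni. A relaxation model
for memory with high storage density. \emph{Proc. Natl. Acad. Sci. USA}, 84,
1987.
\bibitem[Balasubramanian and Shi(2026)]{bs}
K.~Balasubramanian and Z.~Shi. Intrinsic associative memory on Riemannian
manifolds: curvature, capacity, and emergent modes. arXiv:2609.35948, 2026.
\bibitem[Besson et~al.(1995)]{bcg}
G.~Besson, G.~Courtois, and S.~Gallot. Entropies et rigidit\'es des espaces
localement sym\'etriques de courbure strictement n\'egative.
\emph{Geom. Funct. Anal.}, 5, 1995.
\bibitem[Borel(1963)]{borel}
A.~Borel. Compact Clifford--Klein forms of symmetric spaces.
\emph{Topology}, 2, 1963.
\bibitem[Carreira-Perpi\~n\'an and Williams(2003)]{carreira}
M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams. An isotropic Gaussian
mixture can have more modes than components. Technical report, University of
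Edinburgh, 2003.
\bibitem[Cohn and Zhao(2014)]{cohnzhao}
H.~Cohn and Y.~Zhao. Sphere packing bounds via spherical codes.
\emph{Duke Math. J.}, 163, 2014.
\bibitem[Dembo and Zeitouni(1988)]{dembo}
A.~Dembo and O.~Zeitouni. General potential surfaces and neural networks.
\emph{Phys. Rev. A}, 37, 1988.
\bibitem[Edelsbrunner et~al.(2013)]{edelsbrunner}
H.~Edelsbrunner, B.~T. Fasy, and G.~Rote. Add isotropic Gaussian kernels at
own risk: more and more resilient modes in higher dimensions.
\emph{Discrete Comput. Geom.}, 49, 2013.
\bibitem[Hoover et~al.(2025)]{hoover}
B.~Hoover, Z.~Shi, K.~Balasubramanian, D.~Krotov, and P.~Ram. Dense
associative memory with Epanechnikov energy. \emph{NeurIPS}, 2025.
arXiv:2506.10801.
\bibitem[Hopfield(1982)]{hopfield}
J.~J. Hopfield. Neural networks and physical systems with emergent collective
computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79, 1982.
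\bibitem[Krotov and Hopfield(2016)]{krotov}
D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern
recognition. \emph{NeurIPS}, 2016.
\bibitem[Nickel and Kiela(2017)]{nickel}
M.~Nickel and D.~Kiela. Poincar\'e embeddings for learning hierarchical
representations. \emph{NeurIPS}, 2017.
\bibitem[Pelletier(2005)]{pelletier}
B.~Pelletier. Kernel density estimation on Riemannian manifolds.
\emph{Statist. Probab. Lett.}, 73, 2005.
\bibitem[Ramsauer et~al.(2021)]{ramsauer}
H.~Ramsauer et~al. Hopfield networks is all you need. \emph{ICLR}, 2021.
\bibitem[Wu et~al.(2026)]{wu}
D.~Wu, Y.-C. Hung, B.~Yuille, J.~E. Fitzgerald, and H.~Liu. Hyperbolic neural
population geometry benefits computation. \emph{ICML}, 2026. arXiv:2606.10238.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Extended related work and positioning}\label{app:related}

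\paragraph{Epanechnikov and hyperbolic memories.}
\citet{hoover} introduced the Euclidean energy and identified its emergent
memories as subset centroids. The two manifold energies, the notion of
memory, the Ricci criterion, and the capacity scales used here are due to
\citet{bs}. Their emergence theorem gives $2^N-1$ designed memories and a
Poisson random count for both energies at small bandwidth. We work beyond that
bandwidth, where the emergent counts of the two energies separate
exponentially. \citet{wu} prove a capacity bound for a different hyperbolic
memory with softmax weights. That bound concerns recall from perturbed
patterns, whereas we account for every local minimum.

\paragraph{Electrostatic memories.}
Using a maximum principle to exclude spurious states goes back to
\citet{bachmann} and \citet{dembo}. Their Coulomb-type potentials are chosen
so that Earnshaw's argument applies away from the patterns. Our kernel is
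fixed in advance by density estimation. It is bounded, compactly supported,
and strictly \emph{super}harmonic out to radius $\tau_mh$, so spurious states
do exist for some isolated banks. The maximum principle handles only the outer
region. The inner region requires Lemma~\ref{lem:crowding} and a choice of
bank.

\paragraph{Modes at simplex centers.}
Regular simplices are known to produce extra modes in Gaussian mixtures
\citep{carreira,edelsbrunner}, and they underlie the designed count of
\citet{bs}. Theorem~\ref{thm:novelty} shows that they are extremal for the
novelty of corrected hyperbolic memories.

\paragraph{Geometric and probabilistic tools.}
Eigenvalue estimates for a weighted second moment of directions are familiar
from the barycenter method \citep{bcg}. Deletion and the Erd\H os--Lov\'asz
local lemma are standard \citep{alon}. Our upper bound on the random count is
an area-formula argument of Kac--Rice type \citep{azais}. We apply it to the
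position of one pattern, which accommodates the gradient jumps at support
boundaries.

\section{Radial identities and support boundaries}\label{app:radial}

Put $n=m-1$. Positive constants $c,C$ may change from line to line. They
depend only on $m$ and on fixed exponents such as $\gamma$. The volume $v(r)$
of a radius-$r$ ball in $\Hy^m$ satisfies $ce^{nr}\le v(r)\le Ce^{nr}$ for
$r\ge1/2$. If $x$ lies on a segment $[o,y]\subset\Hy^m$, with $d(o,x)=a$ and
$d(x,y)=b$, then for every $z$,
\begin{equation}
 \sinh(a+b)\cosh d(x,z)=\sinh b\,\cosh d(o,z)+\sinh a\,\cosh d(y,z).
 \label{eq:stewart}
\end{equation}
This holds because $\cosh d(\cdot,z)$ solves $F''=F$ along unit-speed
geodesics.

Let $f=-k'$ and $w=f\coth r$. Consider a pattern at distance $r\in(0,h)$ from
$x$, in the unit direction $u\in T_x\M$. On a hyperbolic manifold,
$\Hess r=\coth r\,(g-u\otimes u)$. Its corrected kernel $K$ therefore satisfies
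\begin{equation}
 \grad K=f(r)u,\qquad
 \Hess K=w(r)\bigl[\psi(r)\,u\otimes u-g\bigr],\qquad
 f'=-w(\psi-1).
 \label{eq:hess}
\end{equation}
For active patterns we abbreviate $f(r_i),w(r_i),\psi(r_i)$ by
$f_i,w_i,\psi_i$, and write $u_i$ for the direction.

\begin{lemma}[The radial profile]\label{lem:profile}
On $(0,h]$ we have $f>0$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $\psi(r)\ge m(1-\tanh r/r)\ge\max\{0,m-m/r\}$. Also $\psi(0+)=0$ and
$\psi(h)=(2m-1)(1-\tanh h/h)$.
\item $\psi(r)<m$ for $r\le\tau_mh$, and $\psi(r)>m$ for $r\ge\tau_mh+C$.
For fixed $0<\mu<\tau_m$ and large $h$, $\psi(r)\le m-c/h$ whenever
$|r-\mu h|\le1$.
\item For $h\ge2$ and $1\le r<h$,
\[
 h^{-C}e^{-nr}\le f\le w\le2f,\qquad k+w+\norm{\Hess K}\le h^Ce^{-nr}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell(r)=\coth r-1/r$. Then $0<\ell<1$ and $0<\ell'<r^{-2}$, and
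$\ell(r)/r=\sum_{j\ge1}2/(r^2+\pi^2j^2)$ is decreasing.
Differentiating~\eqref{eq:profile} gives
\begin{equation}
 \Phi(r):=f(r)\sinh^nr=\frac{r^mb(r)}{h^2},\qquad
 b(r)=2+n\,\frac{\ell(r)}r\,(h^2-r^2).
 \label{eq:flux}
\end{equation}
The function $b$ is decreasing and at least $2$, so $f>0$. The radial
Laplacian is $\Delta K=-\Phi'/\sinh^nr$, while \eqref{eq:hess} gives
$\Delta K=w(\psi-m)$. Hence
\begin{equation}
 \psi=m-\tanh r\,\frac{\Phi'}\Phi
 =m-\tanh r\Bigl(\frac mr+\frac{b'}b\Bigr).
 \label{eq:psi}
\end{equation}
Part (i) follows from $b'\le0$, $b(h)=2$, and $b'(h)=-2n\ell(h)$.

Differentiating~\eqref{eq:flux} gives
\begin{equation}
 h^2r^{1-n}\Phi'(r)=2mr+nr\ell'(r)(h^2-r^2)
 +(m^2-1)\ell(r)(\tau_m^2h^2-r^2).
 \label{eq:fluxprime}
\end{equation}
This is positive for $r\le\tau_mh$. Now let $h\ge2$ and $r\ge\tau_mh$, so that
$r>1$. The first two terms sum to at most $Ch$, and the last is at most
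$-ch(r-\tau_mh)$. Thus $\Phi'<0$ for $r\ge\tau_mh+C$. For $h<2$ this range is
empty once $C\ge2$. If $|r-\mu h|\le1$ and $h$ is large, then
\eqref{eq:fluxprime} is at least $ch^2$, whereas
$h^2r^{1-n}\Phi=r^2b\le Ch^3$. So $\Phi'/\Phi\ge c/h$, and \eqref{eq:psi}
proves (ii).

For (iii), equation~\eqref{eq:flux} gives $f\ge2h^{-2}e^{-nr}$, and
$1\le\coth r\le2$. The upper bound follows by differentiating
\eqref{eq:profile} twice.
\end{proof}

The next fact is Lemma~J.1 of \citet{bs}. We recall its short proof.

\begin{lemma}[Local maxima avoid support boundaries]\label{lem:boundary}
On any manifold, a supported local maximum of $S_T$ lies on no support
boundary. Hence $S_T$ is smooth near it, with zero gradient and negative
semidefinite Hessian there.
\end{lemma}
\begin{proof}
Suppose $r_j(x)=h$. Add the one-sided derivatives of $S_T$ in the two
directions $\pm\grad r_j$. Smooth terms contribute zero, kernels whose
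boundary contains $x$ contribute nonnegative amounts, and kernel $j$
contributes a positive amount. So $S_T$ increases in one of the two directions.
\end{proof}

\section{Proofs of the overlap and novelty theorems}\label{app:novelty}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
If the supports are disjoint, the score on each is $\epsilon+1-r_i^2/h^2$. Its
only critical point is $\xi_i$, which is a memory.

Suppose two supports meet. Maximize
\[
 G(A,x)=\sum_{i\in A}\bigl(1-r_i(x)^2/h^2\bigr)
\]
over $x\in\M$ and index sets with $|A|\ge2$. The maximum is positive. Among
maximizers, choose $(A,x)$ with $|A|$ smallest. If $|A|\ge3$, every summand is
positive, since a nonpositive one could be dropped. If $|A|=2$, then $x$
minimizes a sum of two squared distances and is a midpoint. The two summands
are then equal, and hence positive.

Thus $A\subseteq A(y)$ for all $y$ near $x$, and
\[
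 S_\geo(y)-\epsilon=G(A(y),y)\le G(A,x)\le S_\geo(x)-\epsilon.
\]
So $x$ is a supported local maximum. By Lemma~\ref{lem:boundary} and the
Hessian hypothesis, it is a memory. It has order at least two, whereas an
isolated pattern has order one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:novelty}, hyperbolic part]
Let $x$ be a memory of positive novelty. Stationarity gives
$\sum_{i\in A(x)}f_iu_i=0$ with all $f_i>0$. The span of the $u_i$ therefore
has dimension $p$ with $1\le p\le\min\{|A(x)|-1,m\}$. Tracing the score
Hessian over this span gives
\[
 \sum_{i\in A(x)}w_i(\psi_i-p)<0.
\]
Some active pattern thus has $\psi(r_i)<p$. Its distance is at most $R_j$ if
$|A(x)|\le j$, and at most $R_{m+1}$ in all cases.

Conversely, suppose $0<r<h$ and $\psi(r)<j-1$. Let $u_1,\ldots,u_j\in T_x\M$
be the unit vertices of a centered regular simplex, and store the points
$\exp_x(ru_i)$. Then $\sum u_i=0$ and $\sum u_i\otimes u_i=\frac j{j-1}P$,
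where $P$ is the orthogonal projection onto their span. At $x$ the score has
zero gradient and Hessian
\[
 jw(r)\Bigl[\frac{\psi(r)}{j-1}P-g\Bigr]\prec0.
\]
So $x$ is a memory of order $j$ and novelty $r$.

The threshold~\eqref{eq:threshold} follows from the value of $\psi(h)$ and
continuity. The bounds~\eqref{eq:radii} follow from
Lemma~\ref{lem:profile}(i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:novelty}, variable-curvature part]
Let $r=d(\cdot,p)$ and $q=r^2/2$. The untruncated kernel
$K=\theta_p^{-1}(1-\beta q)$ is smooth in both points below the injectivity
radius. In polar coordinates, $\Delta q=m+r\,\partial_r\log\theta_p$. At $r=h$
the factor $1-\beta q$ vanishes, so the product rule gives
\[
 \Delta K=\beta\theta_p^{-1}\bigl(2h\,\partial_r\log\theta_p-\Delta q\bigr)
 =\beta\theta_p^{-1}(\Delta q-2m).
\]
Hessian comparison gives $\Delta q\ge1+nh\coth h>2m$. By compactness there is
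$R<h$ such that $\Delta K>0$ whenever $R\le r\le h$, for every center $p$. At
a smooth supported point of novelty greater than $R$, we then have
$\Delta S_\vc>0$. Such a point is not a memory.
\end{proof}

We will need a quantitative form of the fact that $m$ patterns cannot support
a distant memory.

\begin{lemma}[No $m$ patterns dominate a distant maximum]\label{lem:crowding}
On a hyperbolic manifold, let $x$ be a supported local maximum of $S_\vc$ with
$\min_ir_i(x)\ge2m$. Put $W=\sum_{i\in A(x)}w_i$. Then
$\min_ir_i(x)\le\tau_mh+C$, and
\begin{equation}
 \sum_{i\in A(x)\setminus J}w_i\ge\frac W{6m}
 \qquad\text{for every }J\subseteq A(x)\text{ with }|J|\le m.
 \label{eq:crowding}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:boundary} and~\eqref{eq:hess},
\[
 \sum f_iu_i=0,\qquad \sum w_i\psi_i\,u_i\otimes u_i\preceq Wg.
\]
Taking traces shows that some $\psi_i\le m$. Lemma~\ref{lem:profile}(ii) gives
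the first claim.

Put $Q=\sum w_i\,u_i\otimes u_i$. Every $\psi_i$ is at least $m-1/2$, so every
eigenvalue of $Q$ is at most $W/(m-1/2)$. Since $Q$ has trace $W$,
\[
 \lambda_{\min}(Q)\ge W\Bigl(1-\frac{m-1}{m-1/2}\Bigr)=\frac W{2m-1}.
\]
Any $m$ vectors in $T_x\M$ lie in an affine hyperplane. There are therefore a
unit vector $e$ and $\alpha\in[0,1]$ with $\ip{u_i}e=\alpha$ for all $i\in J$.
Let $W'$ be the left side of~\eqref{eq:crowding}. Pairing the balance equation
with $e$ gives $\alpha\sum_{i\in J}f_i\le W'$. Using $w_i\le2f_i$, we obtain
\[
 \frac W{2m-1}\le Q(e,e)\le2\alpha^2\sum_{i\in J}f_i+W'\le3W'.\qedhere
\]
\end{proof}

\section{Construction of spurious-free banks}\label{app:design}

Fix $\gamma\in(\gamma_m,1)$. Since $m\gamma>(m+1)\tau_m$, we can choose
$\sigma$ with
\begin{equation}
 \frac12<\tau_m<\sigma<\frac{m\gamma}{m+1}<1.
 \label{eq:sigma}
\end{equation}
Put $\delta_h=e^{-h/4}$. Two kinds of sets are \emph{forbidden}:
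\begin{itemize}[leftmargin=*,noitemsep]
\item $m+1$ points contained in an open ball of radius $\sigma h$;
\item two points whose distance lies in
$[0,h/2]\cup[h-\delta_h,h+\delta_h]$.
\end{itemize}
A bank is \emph{admissible} if it contains no forbidden set. In this appendix
$h$ is sufficiently large, and $\M$ is closed and hyperbolic with volume $V$
and $\inj(\M)>2h$. The first lemma is local and also applies to infinite banks
in $\Hy^m$.

\begin{lemma}[The landscape of an admissible bank]\label{lem:admissible}
For an admissible bank, each ball $B_{\delta_h}(\xi_i)$ contains exactly one
local maximum of $S_\vc$, and it is a memory. There are no other supported
local maxima. If the bank is also isolated, it is spurious-free.
\end{lemma}
\begin{proof}
\emph{The contribution of far patterns.}
Fix $x$ and $t\in[\sigma h,h]$. For each pattern with $r_i(x)<t$, take the
point $z_i$ on a shortest path from $\xi_i$ to $x$ at distance
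$\min\{r_i(x),\sigma h-1\}$ from $\xi_i$. Then
\[
 B_1(z_i)\subseteq B_{\sigma h}(\xi_i)\cap B_{t-\sigma h+2}(x).
\]
By admissibility, no point lies in more than $m$ of the balls
$B_{\sigma h}(\xi_i)$. The number of these patterns is therefore at most
$m\,v(t-\sigma h+2)/v(1)\le Ce^{n(t-\sigma h)}$. Summing over unit shells gives
\begin{equation}
 \sum_{i:\ \sigma h\le r_i(x)<h}e^{-nr_i(x)}\le Che^{-n\sigma h}.
 \label{eq:far}
\end{equation}

\emph{No distant maxima.}
Suppose a supported local maximum $x$ has $\min_ir_i(x)\ge2m$. The set
$J=\{i:r_i(x)<\sigma h\}$ has at most $m$ elements.
Lemmas~\ref{lem:crowding} and~\ref{lem:profile}(iii), together with
\eqref{eq:far}, give
\[
 h^{-C}e^{-n\tau_mh}\le W\le6m\sum_{i\in A(x)\setminus J}w_i
 \le h^Ce^{-n\sigma h}.
\]
This is impossible for large $h$, because $\sigma>\tau_m$.

\emph{The neighborhood of a pattern.}
Let $x\in B_{2m}(\xi_i)$. Every other pattern is at distance at least $h/2-2m$
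from $x$, and at most $m$ are closer than $\sigma h$. By~\eqref{eq:far}, the
gradients and Hessians of all other active kernels have total norm at most
$h^Ce^{-nh/2}=o(\delta_h)$. Equation~\eqref{eq:flux} gives $f(r)\ge cr$ on
$[0,2m]$. Any smooth critical point in $B_{2m}(\xi_i)$ therefore lies in
$B_{\delta_h}(\xi_i)$.

No pairwise distance is within $\delta_h$ of $h$, so no support boundary meets
$\overline B_{\delta_h}(\xi_i)$. The score is thus smooth on this ball. The
expansion $k(r)=1-(h^{-2}+n/6)r^2+O(r^4)$ holds with two derivatives,
uniformly in $h\ge2$. It follows that $\Hess S_\vc\preceq-g/4$ on the ball.
Since $\norm{\grad S_\vc(\xi_i)}=o(\delta_h)$, the outward radial derivative
is negative on its boundary. There is an interior maximum, and strict
concavity makes it the only critical point. If the bank is isolated, then
$\grad S_\vc(\xi_i)=0$, so this point is $\xi_i$.
\end{proof}

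\begin{lemma}[Forbidden sets are rare]\label{lem:rare}
Add a fixed point $x$ to a Poisson process on $\M$ of intensity $\rho$, or to
at most $\rho V$ independent uniform points. There is $\kappa>0$, depending
only on $m,\gamma,\sigma$, such that if $\rho\le h^2e^{-n\gamma h}$, the
expected number of forbidden sets containing $x$ is at most $e^{-\kappa h}$.
\end{lemma}
\begin{proof}
The points forming a forbidden pair with $x$ have volume at most
$Ce^{nh-h/4}$. If $x,y_1,\ldots,y_m\in B_{\sigma h}(z_0)$, then they all lie
in $B_{\sigma h+1}(z)$ for every $z\in B_1(z_0)$. Integrating over $z$ shows
that these tuples $(y_1,\ldots,y_m)$ have measure at most
$v(\sigma h+1)^{m+1}/v(1)$. The expectation is therefore at most
\[
 Ch^2e^{[n(1-\gamma)-1/4]h}+Ch^{2m}e^{n[(m+1)\sigma-m\gamma]h}.
\]
The second exponent is negative by~\eqref{eq:sigma}. The first is negative
because $n(1-\gamma)<n(1-\gamma_m^2)=(m-1)/m^2\le1/4$.
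\end{proof}

The next estimate ensures that greedy selection covers most of $\M$ before
forbidden sets become common. It needs no spectral-gap assumption.

\begin{lemma}[Large sets contain many close pairs]\label{lem:pairs}
If $U\subseteq\M$ has volume $uV$, then
\[
 P(U):=\int_U\int_U\ind\{d(x,y)<h\}\,dV(x)\,dV(y)\ge c\,u^3Vv(h).
\]
\end{lemma}
\begin{proof}
Assume $u>0$ and put $I(x,y)=\vol(B_{h/2}(x)\cap B_{h/2}(y))$. By Fubini and
Cauchy--Schwarz,
\[
 \int_U\int_UI=\int_\M\vol\bigl(U\cap B_{h/2}(z)\bigr)^2dV(z)
 \ge u^2Vv(h/2)^2\ge c_1u^2Ve^{nh}.
\]
The intersection is empty unless $r=d(x,y)<h$. In that case it lifts to the
corresponding intersection in $\Hy^m$. By~\eqref{eq:stewart}, each of its
points is at a distance $t$ from the midpoint of $x,y$ with
$\cosh t\le\cosh(h/2)/\cosh(r/2)$. Hence $I(x,y)\le C_1e^{n(h-r)/2}$.

Let $H>0$. Pairs with $e^{n(h-r)/2}\le H$ contribute at most $C_1HP(U)$. In
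polar coordinates about $x$, the remaining pairs contribute at most
\[
 CuV\int_{\{r:\ e^{n(h-r)/2}>H\}}e^{nh}e^{-n(h-r)/2}\,dr
 \le\frac{C_2uVe^{nh}}H.
\]
Taking $H=2C_2/(c_1u)$ gives $C_1HP(U)\ge c_1u^2Ve^{nh}/2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}, exact storage]
Fix $0<a<\min\{n(1-\gamma),\kappa/2\}$. Draw $M=\lceil e^{ah}/q_h\rceil$
independent uniform points in sequence, where $q_h=v(h)/V$. Accept a point if
it lies outside the supports of all points accepted earlier. Let $U_t$ be the
set left uncovered after $t$ draws, and put $y_t=\E\vol(U_t)/V$.

Given the first $t$ draws, the next one reduces the uncovered fraction by
$P(U_t)/V^2$ in expectation. Lemma~\ref{lem:pairs} and Jensen's inequality give
$y_{t+1}\le y_t-cq_hy_t^3$. Thus $y_{t+1}^{-2}\ge y_t^{-2}+2cq_h$ as long as
$y_{t+1}>0$, and so $y_M\le Ce^{-ah/2}$.

Now delete every accepted point that belongs to a forbidden subset of the $M$
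draws. Since $M/V\le h^2e^{-n\gamma h}$, Lemma~\ref{lem:rare} bounds the
expected number of deletions by $Me^{-\kappa h}$. Each deletion uncovers at
most a fraction $q_h$. The expected uncovered fraction is therefore at most
\[
 Ce^{-ah/2}+2e^{(a-\kappa)h}\le e^{-ch}.
\]
Choose an outcome that satisfies this bound. The remaining bank is admissible.
Its pairwise distances are at least $h$ and not equal to $h$, so it is
isolated. Lemma~\ref{lem:admissible} shows that it is spurious-free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}, full coverage]
We use the following form of the local lemma. Consider finitely many events,
each determined by some members of a family of independent variables. Suppose
that, for each event, the probabilities of all events sharing a variable with
it, itself included, sum to at most $1/4$. Then with positive probability none
occurs. This is Lemma~5.1.1 of \citet{alon}, with each weight equal to twice
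the probability of its event.

Let $Z$ be a maximal $1$-separated subset of $\M$. Its Voronoi cells lie
between balls of radii $1/2$ and $1$. Take a Poisson process of intensity
$\rho=h^2e^{-n\gamma h}$, and use its restrictions to the cells as the
independent variables. There are two types of bad event.

The first type, indexed by $z\in Z$, says that $B_{\gamma h-1}(z)$ contains no
point. It has probability at most $e^{-ch^2}$ and involves at most
$Ce^{n\gamma h}$ cells. Each cell is involved in at most $Ce^{n\gamma h}$
events of this type.

The second type is indexed by sets of at most $m+1$ cells. It says that some
forbidden subset of the process occupies exactly those cells. The events of
this type involving a given cell have total probability at most the expected
number of forbidden sets meeting that cell. By the Mecke formula and
Lemma~\ref{lem:rare}, this is at most $C\rho e^{-\kappa h}$.

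For any bad event, the sum required by the local lemma is thus at most
\[
 Ce^{n\gamma h}\bigl(e^{n\gamma h-ch^2}+\rho e^{-\kappa h}\bigr),
\]
which tends to zero. Some outcome therefore avoids every bad event. That bank
is admissible, and every point of $\M$ is within $\gamma h$ of it. In
particular, every point is supported, and Lemma~\ref{lem:admissible} accounts
for all local minima of $E_\vc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}, both at once]
A bank with all pairwise distances at least $2\sigma h$ is admissible and
isolated. It suffices to construct one whose supports cover the space.

In $\Hy^m$, fix an origin $o$. For $t=0,1,2,\ldots$, add a maximal set of
points at distance $t$ from $o$, subject to keeping all distances in the bank
at least $2\sigma h$. Given $x$, extend the segment from $o$ through $x$ to a
point $y$ such that $b=d(x,y)\in[\sigma h,\sigma h+1]$ and $t=d(o,y)$ is an
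integer. By maximality, some pattern $\xi$ has $d(o,\xi)\le t$ and
$d(y,\xi)<2\sigma h$. Equation~\eqref{eq:stewart} gives
\[
 \cosh d(x,\xi)\le\sinh b\,\coth t+e^{-b}\cosh(2\sigma h)\le Ce^{\sigma h}.
\]
Hence $d(x,\xi)\le\sigma h+C<h$.

For closed surfaces, tile $\Hy^2$ by equilateral triangles with $p$ meeting at
each vertex. The side length $s_p$ tends to infinity with $p$. Distinct
vertices are at distance at least $s_p$, since the discs of radius $s_p/2$
about them are inscribed in the cells of the dual tiling. The circumradius $R$
of a triangle satisfies $\sinh R=(2/\sqrt3)\sinh(s_p/2)$. With $h=s_p/2+1$, we
have $R<h$ and, for large $p$, $s_p\ge2\sigma h$. The vertices therefore form
a bank of the required kind. The symmetry group of the tiling is cocompact,
virtually torsion-free, and residually finite. Some finite-index subgroup thus
has as quotient a closed surface with $\inj>2h$, and the bank descends to it.
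\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:retrieval}]
Suppose the procedure never stops. The scores $S_\vc(x_t)$ then increase
strictly to a limit $S^*$. By compactness there is an accumulation point
$x^*$, and $S_\vc(x^*)=S^*$. Once $d(x_t,x^*)\le s$, the next score is at
least $S^*$, a contradiction. The terminal state is a local maximum with score
above $\epsilon$, so it is supported. Theorem~\ref{thm:design} identifies it.
\end{proof}

\section{Proof of the random emergence rate}\label{app:random}

\begin{lemma}[A finite-sample upper bound]\label{lem:upper}
In the setting of Section~\ref{sec:random}, for $h>2m$ and $N\ge m+1$,
\[
 \E N_\emg^\vc(2m)\le h^CV\min\{1,\rho e^{n\tau_mh}\}^{m+1}.
\]
\end{lemma}
\begin{proof}
By exchangeability, the expectation is at most $N$ times the expected number
of these memories having $X_1$ as a nearest pattern. Condition on
$X_2,\ldots,X_N$, and let $\widetilde S$ be the sum of their kernels.

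\emph{Solving for the nearest pattern.}
With $X_1=\exp_x(ru)$, stationarity at $x$ reads
$f(r)u=-\grad\widetilde S(x)$. By~\eqref{eq:hess} and
Lemma~\ref{lem:profile}(i), $f'<0$ on $(2,h)$. The equation therefore has at
most one solution $X_1=Y(x)$ with $2<r<h$. The map $Y$ is smooth on the open
set of points that avoid the support boundaries of $X_2,\ldots,X_N$ and
satisfy $f(h)<\|\grad\widetilde S(x)\|<f(2)$.

Let $G$ be the Borel subset on which the choice $X_1=Y(x)$ makes $x$ a memory
of novelty at least $2m$, with $X_1$ as a nearest pattern. For $X_1=y$, the
memories being counted are the points of $G\cap Y^{-1}(y)$. The area formula
gives
\begin{equation}
 \E N_\emg^\vc(2m)\le\rho\int_\M\E\bigl[\ind_G(x)\,|\det DY(x)|\bigr]\,dV(x).
 \label{eq:area}
\end{equation}

\emph{The Jacobian.}
In polar coordinates, the map $\exp_x(ru)\mapsto f(r)u$ has Jacobian
$|f'|f^n/\sinh^nr$. Differentiating the stationarity equation therefore gives
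\[
 |\det DY(x)|=|\det\Hess S_\vc(x)|\,\frac{\sinh^nr}{|f'(r)|f(r)^n}.
\]
On $G$ we have $-Wg\preceq\Hess S_\vc\prec0$, because $\psi\ge0$. Also
$|f'(r)|\ge w(r)/2$, because $r\ge2m$. Lemma~\ref{lem:profile}(iii) yields
\[
 |\det DY(x)|\le h^Ce^{(m+1)nr}W^m.
\]
Apply~\eqref{eq:crowding} with $J=\{1,i_1,\ldots,i_{l-1}\}$ for
$l=m,m-1,\ldots,1$. This gives
\[
 W^m\le(6m)^m\sum_{i_1,\ldots,i_m}w_{i_1}\cdots w_{i_m},
\]
where the sum runs over \emph{distinct} active indices other than $1$.

\emph{Taking expectations.}
Split according to $t=\lfloor r\rfloor$. Lemma~\ref{lem:crowding} restricts
$t$ to $[2m,\tau_mh+C]$, and on this event none of $X_2,\ldots,X_N$ lies in
$B_t(x)$. For fixed $x$, polar integration gives
$\E[w(r_i)\ind\{t\le r_i<h\}]\le h^C/V$. By independence,
\[
 \E\bigl[\ind_G\,|\det DY|\bigr]
 \le h^C\sum_te^{(m+1)nt}\rho^m\Bigl(1-\frac{v(t)}V\Bigr)^{N-1-m}.
\]
Since $v(t)\le v(2h)/2\le V/2$, the last factor is at most
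$2^{m+1}e^{-\rho v(t)}$. Substituting in~\eqref{eq:area} gives
\[
 \E N_\emg^\vc(2m)\le h^CV\sum_t(\rho e^{nt})^{m+1}\exp(-c\rho e^{nt}).
\]
There are at most $h$ terms, and each is at most
$C\min\{1,\rho e^{n\tau_mh}\}^{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, corrected energy]
Lemma~\ref{lem:upper} gives the upper bound in~\eqref{eq:count}. For the lower
bound, fix $\tau<\mu<\min\{\gamma,\tau_m\}$ and $\mu<\mu'<\min\{\gamma,1\}$,
and put $r=\mu h$. Let $Z$ be a maximal $1$-separated set, so that $|Z|\ge cV$.

\emph{An approximate simplex.}
At each $z\in Z$, choose unit vertices $e_0,\ldots,e_m$ of a centered regular
simplex in $T_z\M$. The sets
\[
 D_j=\{\exp_z(su):\ |s-r|<h^{-4},\ \norm u=1,\ \norm{u-e_j}<h^{-4}\}
\]
are disjoint, and each has volume at least $h^{-C}e^{nr}$. Let $\mathcal E_z$
be the event that some ordered $(m+1)$-tuple of patterns lies in
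$D_0\times\cdots\times D_m$, while the remaining patterns satisfy
\begin{equation}
 \sum_ie^{-nd(z,X_i)}\ind\{d(z,X_i)<h+1\}\le e^{-n\mu'h}.
 \label{eq:quiet}
\end{equation}
For a fixed tuple, the left side has expectation at most $C\rho h$. Since
$\mu'<\gamma$, Markov's inequality shows that \eqref{eq:quiet} holds with
probability at least $1/2$ for large $h$. It forces the remaining patterns
outside $B_{\mu'h}(z)$, so different tuples give disjoint events. Hence
\begin{equation}
 \P(\mathcal E_z)\ge h^{-C}(\rho e^{n\mu h})^{m+1}.
 \label{eq:simplexprob}
\end{equation}

\emph{A memory near its center.}
Work on $\mathcal E_z$ and in the closed ball $\mathcal B$ of radius $h^{-2}$
about $z$. Identify tangent spaces by radial parallel transport, and let $S_0$
be the sum of the $m+1$ selected kernels. Their distance functions have
Hessian norm at most $2$ on $\mathcal B$. Their distances there are thus
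$r+O(h^{-2})$, and their directions are $e_j+O(h^{-2})$. At these distances
$0\le\psi\le m-c/h$, so $f'/f$ and $w'/w$ are bounded by~\eqref{eq:hess}.
Using $\sum e_j=0$ and $\sum e_j\otimes e_j=\frac{m+1}mg$, we obtain
\[
 \norm{\grad S_0(z)}\le Ch^{-4}w(r),\qquad
 \Hess S_0\preceq w(r)\Bigl(-\frac ch+\frac C{h^2}\Bigr)g
 \quad\text{on }\mathcal B.
\]
For large $h$, it follows that $S_0\le S_0(z)-ch^{-5}w(r)$ on
$\partial\mathcal B$.

By~\eqref{eq:quiet} and Lemma~\ref{lem:profile}(iii), the values and Hessians
of all other active kernels have total size at most
$h^Ce^{-n\mu'h}=o(h^{-5}w(r))$ on $\mathcal B$. So $S_\vc$ attains its maximum
over $\mathcal B$ at an interior point. By Lemma~\ref{lem:boundary} the score
is smooth there, and by the estimates above its Hessian is negative definite.
This point is a memory of novelty at least $\mu h-1\ge\eta$.

Different $z$ give different memories. Summing~\eqref{eq:simplexprob} over $Z$
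gives
\[
 \E N_\emg^\vc(\eta)\ge V\exp\{-(m^2-1)(\gamma-\mu)h+o(h)\}.
\]
Letting $\mu\uparrow\min\{\gamma,\tau_m\}$ proves~\eqref{eq:count}. After
division by $N=\rho V$, the coefficient of $h$ in the exponent is
$n[\gamma-(m+1)(\gamma-\tau_m)_+]$. It is positive for $\gamma<\gamma_m$ and
negative for $\gamma>\gamma_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}, constant load]
At $\gamma=1$ the coefficient just computed is $-n(m-\sqrt{m^2-1})$. This
gives the first formula in~\eqref{eq:contrast}.

For the second, consider a pair of patterns at a distance in $[2h-2,2h)$. If
every other pattern is farther than $h$ from their midpoint, that midpoint is
a geodesic memory of novelty at least $h-1\ge\eta$. Different pairs give
different active sets, and hence different memories. Therefore
\[
 \E N_\emg^\geo(\eta)\ge\binom N2\frac{v(2h)-v(2h-2)}V(1-q_h)^{N-2}.
\]
Since $q_h\le v(h)/v(2h)\to0$, the last factor tends to $e^{-L}$. Also
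$N/V\sim L/v(h)$ and $v(2h)-v(2h-2)\ge ce^{2nh}$. The right side is thus at
least $c(m,L)Ne^{nh}$ for large $h$.
\end{proof}

\end{document}
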